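# CLOSING THE SECOND ORDER SYMMETRIC DUALITY GAP IN $\tilde O(N^{1/3})$ STEPS FOR NONDEGENERATE CONVEX-CONCAVE POLYNOMIALS OF FIXED DEGREE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study multiobjective second order symmetric dual programs with support functions and a fixed weight. The weighted kernel is a polynomial of fixed degree $d$ in $N$ variables, convex-concave on the whole space, whose two partial Hessians are each nonsingular somewhere. When the second order models are damped and averaged over a Gaussian, weak and strong duality hold. We reduce the duality gap by a factor $\varepsilon$ by solving $O(N^{1/3}\log^3N\,\log(N/\varepsilon))$ quadratic symmetric dual pairs, whatever the coefficients and the support functions. The number of evaluations of averaged derivatives of order at most two obeys the same bound, plus the logarithm of an initial condition number. Conversely, for even $d\ge4$, every randomized method needs $\Omega(N^{1/3-1/d})$ such evaluations. Thus $1/3$ is the best exponent valid for all degrees.

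2020 *Mathematics Subject Classification*: 90C46, 90C29, 90C47, 90C60.

*Key words and phrases*: Second order symmetric duality, Support function, Convex-concave polynomial, Oracle complexity.

## 1. INTRODUCTION

Symmetric dual programs go back to Dorn [13] in the quadratic case and to Dantzig, Eisenberg and Cottle [10] for convex-concave kernels. Mond and Schechter [21] added support functions to the objectives. Second order duals are due to Mangasarian [19] and Mond [20]. Kim, Lee and Lee [17] combined these features in one multiobjective pair, which contains both the Wolfe and the Mond-Weir types.

The usual motivation for second order duals is computational: the Hessian should yield good bounds more cheaply than the gradient does. The duality theorems do not measure this advantage. Those of [17] assume second order $F$-convexity and a definite matrix of third derivatives, and strong duality starts from an efficient solution that is already known. We ask how many second order steps it takes to *find* primal and dual solutions with a small gap.

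For quadratic kernels one step suffices, whereas a deterministic method that sees only gradients needs order $N$ of them to reach high accuracy [23]. For general convex polynomials, Slot, Steurer and Wiedmer [25] recently proved polynomial time solvability over polyhedra by the ellipsoid method. Fewer than $N^{1/2}$ steps are known to suffice for $\ell_d$ regression, that is, for sums of $d$-th powers of affine functions. After work of Bubeck et al. [6] and Adil et al. [1], Jambulapati, Liu and Sidford [16] obtained the exponent $(d-2)/(3d-2)$ for that problem. These methods reweight the individual summands, and a general convex polynomial has no such representation. For saddle problems, the global linear rates of Huang, Zhang and Zhang [15] depend on strong convexity-concavity or on an error bound.

In this paper we treat all polynomials of fixed degree that are convex-concave on the whole space and whose partial Hessians are not identically singular. Theorem 4.1 closes the gap with about $N^{1/3}$ quadratic subproblems and Gaussian averages of derivatives per digit of accuracy. Theorem 5.1 shows that no smaller exponent bounds the number of these averages for every degree. The upper bound rests on two facts. The nonbilinear coupling of the two variables is controlled by the separate convex and concave parts, with a constant independent of $N$ (Lemma 2.2). A few averaged Hessians give a smoothing whose Hessian is stable on unit balls, while the solution is at distance $O(\sqrt N)$ (Lemma 4.1).

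Several tools are borrowed. The damped Taylor inequality is due to Ahmadi, Chaudhry and Zhang [2]. Averaged Hessians serve as inverse covariances in Gaussian variational inference [24]. Carmon et al. [8] showed that Hessian stability permits minimization in about $(\text{distance})^{2/3}$ steps, and Gaussian smoothing was combined with such acceleration in [7]. Further sources are named where they are used.

Section 2 gives definitions and polynomial inequalities. Section 3 presents the dual pair. Sections 4 and 5 prove the upper and lower bounds, and Section 6 lists special cases.

## 2. PRELIMINARIES

Fix $d\ge2$. Constants in $O(\cdot)$ and $\lesssim$ depend only on $d$. Let $N=n+m\ge2$, where $m=0$ is allowed. Vectors of $\mathbb R^n\times\mathbb R^m$ are written $z=(x,y)$ or $h=(h_1,h_2)$, and "block diagonal" refers to this splitting. Vector inequalities are componentwise, $e=(1,\dots,1)^T$, and $\gamma$ is a standard normal random variable.

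Let $\varphi$ be a polynomial of degree at most $d$. Our hypotheses are the following.

**(H1)** $\varphi$ is convex in $x$ and concave in $y$ on $\mathbb R^n\times\mathbb R^m$.

**(H2)** Each of $\nabla_{xx}\varphi$ and $\nabla_{yy}\varphi$ is nonsingular at some point.

Let $\chi_1,\chi_2$ be closed proper convex functions on $\mathbb R^n,\mathbb R^m$. Put $\chi(z)=\chi_1(x)+\chi_2(y)$ and $L(x,y)=\varphi(x,y)+\chi_1(x)-\chi_2(y)$.

**Definition 2.1.** The *gap* of $z\in\operatorname{dom}\chi$ is
$$\operatorname{gap}(z)=\sup\{L(x,y')-L(x',y):(x',y')\in\operatorname{dom}\chi\}\ge0.$$

**Definition 2.2.** An *evaluation* returns $\mathbb E\varphi(Z)$, $\mathbb E\nabla\varphi(Z)$ and $\mathbb E\nabla^2\varphi(Z)$ for a Gaussian vector $Z$ with prescribed mean and covariance. The covariance may be singular or zero.

If $\varphi$ is given by its monomials, Wick's formula computes an evaluation with $O(1)$ operations per monomial, just as for derivatives at a point.

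**Definition 2.3.** A *quadratic step* returns the saddle point of $q+\chi_1-\chi_2$, with its Kuhn-Tucker multipliers, for a prescribed quadratic $q$ that is strictly convex in $x$ and strictly concave in $y$.

We use the notation
$$F=(\nabla_x\varphi,-\nabla_y\varphi),\qquad S=\operatorname{diag}(\nabla_{xx}\varphi,-\nabla_{yy}\varphi),$$
$$D_z(h)=\varphi(x+h_1,y)-\varphi(x,y+h_2)-\langle F(z),h\rangle .$$
Let $W_z$ be the skew-symmetric part of the Jacobian of $F$ at $z$, and put
$$R_z(h)=F(z+h)-F(z)-W_zh .$$
Under (H1), $D_z$ is the sum of a convex polynomial in $h_1$ and one in $h_2$, both vanishing to second order at $0$. Directly from the definition,
$$\langle F(z+h)-F(z),h\rangle=D_z(h)+D_{z+h}(-h).\tag{1}$$

**Lemma 2.1.** *Let $\psi$ and $q$ be polynomials on $\mathbb R$ of degree at most $d$.*

(a) *If $\psi$ is convex and $\psi(0)=\psi'(0)=0$, then all its coefficients are $O(\psi(1))$.*

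(b) *If $q\ge0$, then $|\mathbb Eq'(\gamma)|+\max_{|s|\le1}\mathbb Eq(\gamma+s)\lesssim\mathbb Eq(\gamma)$.*

*Proof.* We have $\psi(1)=\max_{[0,1]}|\psi|$ and $\mathbb Eq(\gamma)=\mathbb E|q(\gamma)|$. Both right sides are norms on a space of dimension $d+1$. ∎

**Lemma 2.2.** (Comparison) *Under* (H1), *for all $z,h,k\in\mathbb R^N$ and $s\in\mathbb R$,*
$$D_z(sh)\lesssim\max(s^2,|s|^d)D_z(h),\qquad D_z(h+k)\lesssim D_z(h)+D_z(k),\tag{2}$$
$$|\langle R_z(h),k\rangle|+k^TS(z+h)k+D_{z+h}(k)\lesssim D_z(h)+D_z(k),\tag{3}$$
$$D_{z+h}(-h)\lesssim D_z(h),\qquad D_z(k)\lesssim D_z(h)+D_{z+h}(k).\tag{4}$$

*Proof.* Lemma 2.1(a) and convexity give (2).

Let $\tilde\varphi(h)$ be $\varphi(z+h)$ with its constant term, its linear terms and its terms bilinear in $(h_1,h_2)$ removed. We claim that $|\tilde\varphi(h)|\lesssim D_z(h)$.

The polynomial $P(s,t)=\tilde\varphi(sh_1,th_2)$ is convex-concave, and $P,P_s,P_t,P_{st}$ vanish at the origin. Put $a=D_z(h)=P(1,0)-P(0,1)$ and $b=\max_{[-1,1]^2}|P|$. We may assume $b>a$. By Lemma 2.1(a), the coefficients of $P(s,0)$ and $P(0,t)$ are $O(a)$. Hence, on $[-1,1]^2$,
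$$0\le P_{ss}(s,t)\le O(a)+tP_{sst}(s,0)+O(b)t^2 .$$
Take $t=\pm\sqrt{a/b}$, or let $t\to0$ if $a=0$. This gives $|P_{sst}(s,0)|\lesssim\sqrt{ab}$. Integrating twice in $s$ gives $|P_t(s,0)|\lesssim\sqrt{ab}$. By concavity,
$$P(s,t)\le P(s,0)+tP_t(s,0)\lesssim\sqrt{ab}.$$
The same argument applied to $-P(t,s)$ bounds $-P$. Thus $b\lesssim\sqrt{ab}$, which proves the claim.

Now put $P(s,t)=\tilde\varphi(h_1+sk_1,h_2+tk_2)$. By the claim and (2), its values on $[-1,1]^2$, and hence its coefficients, are $O(D_z(h)+D_z(k))$. The three terms in (3) are
$$|P_s-P_t|,\qquad P_{ss}-P_{tt},\qquad P(1,0)-P(0,1)-P_s+P_t,$$
with derivatives taken at the origin. This proves (3).

Taking $k=-h$ gives the first part of (4). The second part then follows from (3) with $(z+h,-h)$ in place of $(z,h)$. ∎

Lemma 2.2 applies in particular to any convex polynomial, regarded as a kernel with no $y$ variable.

**Lemma 2.3.** *Under* (H1) *and* (H2), *every $D_z$ has bounded sublevel sets, and there is a point $z^*$ with $-F(z^*)\in\partial\chi(z^*)$. The convex function $\delta(z)=D_{z^*}(z-z^*)$ satisfies $0\le\delta\le\operatorname{gap}$ on $\operatorname{dom}\chi$.*

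*Proof.* Apply (3) with $z+h$ a point given by (H2) and $k$ in the corresponding block. This yields $D_z(k)\ge\alpha|k|^2-\alpha'$ for some $\alpha,\alpha'>0$ depending on the data. By (1), the inverse of the maximal monotone operator $F+\partial\chi$ is therefore bounded on bounded sets. Such an operator is surjective [5, Théorème 2.3], so $z^*$ exists. Finally,
$$L(x,y^*)-L(x^*,y)=\delta(z)+\langle F(z^*),z-z^*\rangle+\chi(z)-\chi(z^*)\ge\delta(z).\qquad∎$$

## 3. AVERAGED SECOND ORDER SYMMETRIC DUALITY

Let $f=(f_1,\dots,f_l)$ be a polynomial map. Fix $\lambda>0$ with $\lambda^Te=1$, and let $\varphi=\lambda^Tf$. Let $B_i\subset\mathbb R^n$ and $C_i\subset\mathbb R^m$ be nonempty compact convex sets with support functions $s(\cdot|B_i)$ and $s(\cdot|C_i)$. The dual pair corresponds to
$$\chi_1(x)=\sum_i\lambda_is(x|B_i)\ \ (x\ge0),\qquad \chi_2(y)=\sum_i\lambda_is(y|C_i)\ \ (y\ge0),\tag{5}$$
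with the value $+\infty$ outside the orthants.

Put $\kappa=1/(2d^2)$. By [2, Lemma 5], restated in [25, Lemma 2.1], every convex polynomial $q$ of degree at most $d$ satisfies
$$q(x')\ge q(x)+\nabla q(x)^T(x'-x)+\tfrac\kappa2(x'-x)^T\nabla^2q(x)(x'-x).$$
For a Gaussian vector $Z=(X,Y)$ with mean $(x,y)$ and block diagonal covariance $\Sigma$, define the quadratics
$$Q^+(y')=\mathbb E\big[\varphi(Z)+\nabla_y\varphi(Z)^T(y'-Y)+\tfrac\kappa2(y'-Y)^T\nabla_{yy}\varphi(Z)(y'-Y)\big],$$
$$Q^-(x')=\mathbb E\big[\varphi(Z)+\nabla_x\varphi(Z)^T(x'-X)+\tfrac\kappa2(x'-X)^T\nabla_{xx}\varphi(Z)(x'-X)\big].$$
Their coefficients take $O(1)$ evaluations: replace $X-x$ or $Y-y$ by $s$ times itself, interpolate the averages of $\varphi$ and $\nabla\varphi$ in $s$, and differentiate at $s=1$.

Under (H1), the cited inequality and Jensen's inequality give $\varphi(x,y')\le Q^+(y')$ and $\varphi(x',y)\ge Q^-(x')$. Since $Q^+$ is concave and $Q^-$ is convex, their tangent planes at $y+p$ and $x+r$ give
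$$\begin{aligned}\varphi(x,y')&\le Q^+(y)-\tfrac12p^T\nabla^2Q^+p+\nabla Q^+(y+p)^T(y'-y),\\ \varphi(x',y)&\ge Q^-(x)-\tfrac12r^T\nabla^2Q^-r+\nabla Q^-(x+r)^T(x'-x).\end{aligned}\tag{6}$$

Let $(I,J)$ partition $\{1,\dots,m\}$ and let $(I',J')$ partition $\{1,\dots,n\}$. Consider the following pair.

**(P)** Minimize $K=(K_1,\dots,K_l)$, where
$$K_i=f_i(x,y)+s(x|B_i)-y^Tw_i+Q^+(y)-\varphi(x,y)-y_I^T\pi_I-\tfrac12p^T\nabla^2Q^+p,$$
subject to
$$\pi:=\nabla Q^+(y+p)-\textstyle\sum_i\lambda_iw_i\le0,\quad y_J^T\pi_J\ge0,\quad x\ge0,\quad w_i\in C_i .$$

**(D)** Maximize $G=(G_1,\dots,G_l)$, where
$$G_i=f_i(u,v)-s(v|C_i)+u^Tw_i'+Q^-(u)-\varphi(u,v)-u_{I'}^T\pi'_{I'}-\tfrac12r^T\nabla^2Q^-r,$$
subject to
$$\pi':=\nabla Q^-(u+r)+\textstyle\sum_i\lambda_iw_i'\ge0,\quad u_{J'}^T\pi'_{J'}\le0,\quad v\ge0,\quad w_i'\in B_i .$$

In (D) the Gaussian has mean $(u,v)$. Each program has its own covariance among its variables.

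**Theorem 3.1.** (Weak Duality) *Under* (H1), *all feasible solutions of* (P) *and* (D) *satisfy $\lambda^TK-\lambda^TG\ge\operatorname{gap}(x,v)\ge0$.*

*Proof.* Put $w=\sum_i\lambda_iw_i$. For $y'\ge0$ the constraints give
$$(\pi+w)^T(y'-y)\le\chi_2(y')-y^Tw-y_I^T\pi_I .$$
So $L(x,y')\le\lambda^TK$ by (6). In the same way $L(x',v)\ge\lambda^TG$ for $x'\ge0$. ∎

**Lemma 3.1.** *Assume* (H1), *with arbitrary $\chi_1,\chi_2$. Let $\zeta\in\partial\chi(z)$, let $Z=z+g$ be Gaussian as above, and put $\bar S=\mathbb ES(Z)$. Suppose that $\xi=(r,p)$ solves*
$$\kappa\bar S\xi=\kappa\,\mathbb E[S(Z)g]-\mathbb EF(Z)-\zeta.\tag{7}$$
*Then*
$$\operatorname{gap}(z)\le\sigma:=\mathbb E\langle F(Z),g\rangle-\tfrac\kappa2\mathbb E[g^TS(Z)g]+\tfrac\kappa2\xi^T\bar S\xi .$$
*In case* (5), *these data give feasible solutions of* (P) *and* (D) *with $(u,v)=(x,y)$ and $K-G=\sigma e$.*

*Proof.* Equation (7) says that $\nabla Q^-(x+r)=-\zeta_1$ and $\nabla Q^+(y+p)=\zeta_2$. Also,
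$$\sigma=Q^+(y)-Q^-(x)-\tfrac12p^T\nabla^2Q^+p+\tfrac12r^T\nabla^2Q^-r .$$
The bound on the gap follows from (6) and the subgradient inequality.

In case (5) we can write $\zeta_1=\sum_i\lambda_iw_i'-\pi'$ and $\zeta_2=\sum_i\lambda_iw_i+\pi$. Here $w_i'\in B_i$ and $w_i\in C_i$ attain $s(x|B_i)$ and $s(y|C_i)$, while $\pi'\ge0$ and $\pi\le0$ are complementary to $x$ and $y$. All constraints hold, and substitution gives $K_i-G_i=\sigma$. ∎

**Theorem 3.2.** (Strong Duality) *Under* (H1) *and* (H2), *the programs* (P) *and* (D) *have properly efficient solutions with $\Sigma=0$, $p=0$, $r=0$ and $K=G$.*

*Proof.* Use Lemma 3.1 with $z=z^*$, $\zeta=-F(z^*)$, $g=0$ and $\xi=0$. By Theorem 3.1 the resulting solutions optimize $\lambda^TK$ and $\lambda^TG$. An optimizer of a positively weighted sum is properly efficient [14, Theorem 1]. ∎

## 4. CLOSING THE DUALITY GAP

**Theorem 4.1.** (Upper Bound) *Assume* (H1) *and* (H2), *and let $\chi_1,\chi_2$ be closed proper convex functions. Let $0<\varepsilon\le\frac12$. Suppose we are given $z_0\in\operatorname{dom}\chi$ and $\Delta,\rho_0,\rho_1>0$ such that $\operatorname{gap}(z_0)\le\Delta$ and*
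$$\{|h|\le\rho_0\}\subset\{h:D_{z_0}(h)\le\Delta\}\subset\{|h|\le\rho_1\}.$$
*Then a deterministic algorithm finds $z$ with $\operatorname{gap}(z)\le\varepsilon\Delta$ using*
$$O\big(N^{1/3}\log^3N\,\log(N/\varepsilon)\big)$$
*quadratic steps. The number of evaluations obeys the same bound plus $O(\log(\rho_1/\rho_0))$. In case* (5), *the algorithm returns feasible solutions of* (P) *and* (D) *with $K-G=\sigma e$ and $0\le\sigma\le\varepsilon\Delta$.*

The radii exist by Lemma 2.3. By Theorem 3.1, any feasible pair with a positive gap supplies $z_0$ and $\Delta$. We prove the theorem through five lemmas.

### 4.1. Scaling and smoothing

For a block diagonal positive definite matrix $A$, let $g_A$ be a centered Gaussian vector with covariance $A^{-1}$. Call $A$ a *$\Lambda$-scaling* for $(z,\Delta)$ if
$$\mathbb ED_z(g_A)\le\Delta\quad\text{and}\quad h^TAh\le\Lambda\big(1+D_z(h)/\Delta\big)\ \text{ for all }h.$$

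**Lemma 4.1.** *There is $c_0=c_0(d)$ such that a $\Lambda$-scaling can be turned into a $c_0N$-scaling with $O(\log(2+\Lambda/N))$ evaluations.*

*Proof.* Put $D=D_z/\Delta$, $U(A)=\mathbb ED(g_A)$ and $H(A)=\mathbb E\nabla^2D(g_A)$. These take $O(1)$ evaluations, and $H(A)$ is block diagonal. By Jensen's inequality, $U$ does not increase when $A$ increases.

A *phase* first replaces $A$ by $A/4$. It then repeats the update $A\leftarrow A+6NH(A)$ as long as $U(A)>1$. By (2), $U\lesssim1$ throughout a phase.

We show that each update lowers $U$ by a positive constant. Choose coordinates in which $A$ is the identity, and write $g=g_A$ and $H=H(A)$. Gaussian integration by parts and convexity give
$$\operatorname{tr}H=\mathbb E\langle\nabla D(g),g\rangle\ge U(A)>1 .$$
Let $\Pi$ project onto the span of the eigenvectors of $H$ with eigenvalue at least $1/(2N)$. Then $\operatorname{tr}(\Pi H)\ge\frac12$. The polynomial
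$$\psi(s)=\mathbb ED(g-\Pi g+s\Pi g)$$
is even and convex, with $\psi(1)=U(A)$ and $\psi'(1)=\operatorname{tr}(\Pi H)$. Lemma 2.1(a) gives $\psi(1)-\psi(0)\gtrsim1$. Since $\mathrm{Id}+6NH\succeq\mathrm{Id}+3\Pi$, the new value of $U$ is at most
$$\psi(\tfrac12)\le\psi(1)-\tfrac12\big(\psi(1)-\psi(0)\big).$$

A phase therefore has $O(1)$ updates and ends with $U\le1$. By (3), applied to the convex polynomial $D$, each update satisfies $h^TH(A)h\lesssim1+D(h)$. After $j$ phases we thus have a $(4^{-j}\Lambda+O(N))$-scaling. ∎

Suppose now that $\delta(z)\le\Delta$ and that a $c_0N$-scaling $A$ for $(z,\Delta)$ is known. Divide $\varphi$ and $\chi$ by $\Delta$, and change variables in each block so that $A$ is the identity. *This normalization is used through Lemma 4.5.*

Write $D,R,W$ for $D_z,R_z,W_z$. Let $g$ be standard normal in $\mathbb R^N$, and put
$$h^*=z^*-z,\qquad M(h)=F(z)+Wh+\partial\chi(z+h),\qquad\Omega(h)=\mathbb ED(h+g).$$
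The operator $M$ is maximal monotone, and $-R(h^*)\in M(h^*)$. For block diagonal positive definite $H$, solving $0\in b+Hh+M(h)$ is one quadratic step. The quantities $R(h)$, $\nabla\Omega(h)$ and $\nabla^2\Omega(h)$ take $O(1)$ evaluations, and the last is block diagonal.

The scaling and (4) give
$$\mathbb ED(g)\le1,\qquad|h|^2\lesssim N(1+D(h)),\qquad D(h^*)\lesssim1.\tag{8}$$
For a unit vector $k$, Jensen's inequality gives $\mathbb ED(\gamma k)\le1$, so $D(k)\lesssim1$. By (2) and (3),
$$D(h)+|R(h)|+\|S(z+h)\|+\|\nabla^2\Omega(h)\|\lesssim(1+|h|)^d.\tag{9}$$
There is also $\nu=\nu(d)\ge1$ such that
$$|\nabla^3\Omega(h)[k,k,w]|\le\nu|w|\;k^T\nabla^2\Omega(h)k\qquad\text{for all }h,k,w.\tag{10}$$
To see this, let $|w|=1$ and write $g=g'+\gamma w$ with $g'$ independent of $\gamma$. Then apply Lemma 2.1(b) to $q(t)=\mathbb E\,k^T\nabla^2D(h+g'+tw)k$. Property (10) is Bach's quasi-self-concordance [4].

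Finally, put
$$\Psi(h)=\Omega(h)+\frac{|h|^2}{2N},\qquad V(k,h)=\Psi(k)-\Psi(h)-\langle\nabla\Psi(h),k-h\rangle .$$

### 4.2. Problems with bilinear coupling

The next lemma adapts Doikov's gradient regularization of Newton's method [11] to monotone inclusions.

**Lemma 4.2.** *Let $M'$ be maximal monotone, and let $u^*$ be a zero of $\nabla\Omega+M'$. Let $\omega_0\in(\nabla\Omega+M')(u_0)$ and $\ell\ge1$. After $O(|u_0-u^*|^2+\ell^2)$ steps of the form* (11) *below, one obtains $u$ and $\omega\in(\nabla\Omega+M')(u)$ with $|\omega|\le\exp(-\ell)|\omega_0|$.*

*Proof.* Given $u$ and $\omega\ne0$, put $H=\nabla^2\Omega(u)$ and $\alpha=2\nu|\omega|$, and solve
$$0\in\nabla\Omega(u)+Hk+\alpha k+M'(u+k).\tag{11}$$
Put $u^+=u+k$, $b=\nabla\Omega(u^+)-\nabla\Omega(u)-Hk$ and $\omega^+=b-\alpha k$. Then $\omega^+\in(\nabla\Omega+M')(u^+)$.

Monotonicity of $M'$ gives $k^THk+\alpha|k|^2\le|\omega||k|$. Hence $t:=2\nu|k|\le1$ and $k^THk\le|\omega||k|(1-t)$. By (10), $k^T\nabla^2\Omega\,k\le2k^THk$ on the segment $[u,u^+]$. Taylor's formula and (10) then give
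$$|b|\le\nu k^THk\le\tfrac12|\omega|\,t(1-t),\qquad\text{so}\qquad|\omega^+|\le\big(1-\tfrac12(1-t)\big)|\omega| .$$

Put $\beta=2\nu|u-u^*|$ and $\beta_+=2\nu|u^+-u^*|$. Since $\langle\omega^+,u^+-u^*\rangle\ge0$, we have $\alpha\langle k,u^+-u^*\rangle\le|b||u^+-u^*|$. This yields
$$\beta_+^2+t^2\le\beta^2+(1-t)\beta_+,$$
and in particular $\beta_+\le\beta+1-t$.

Suppose the target has not been reached after $j$ steps. Then $\sum(1-t_i)\le2\ell$. So every $\beta_i$ is at most $\beta_0+2\ell$, and $\sum t_i^2\le\beta_0^2+2\ell(\beta_0+2\ell)$. Summing $1\le t_i^2+2(1-t_i)$ gives $j\lesssim\beta_0^2+\ell^2$. ∎

We now accelerate by a contracting proximal scheme [12], in which the monotone part acts on the auxiliary sequence, as in [9]. The inner cost is amortized in the manner of Kovalev and Gasnikov [18].

**Lemma 4.3.** *Let $\eta>0$, let $b\in\mathbb R^N$, and let $\hat h$ solve $0\in\nabla\Psi(h)+\eta M(h)+b$. Suppose $h_0$ is given with $|h_0|^2\lesssim N$ and $V(h_0,\hat h)\lesssim1$. For any $a=a(d)\ge1$, a point within $N^{-a}$ of $\hat h$ can be found with $O(N^{1/3}\log^3N)$ quadratic steps and evaluations.*

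*Proof.* Put $M_1(h)=h/N+\eta M(h)+b$ and $\theta=\frac12N^{-1/3}$. Start from $u=v=h_0$. An *outer step* finds $u^+$, $v^+$ and $\omega$ such that $|\omega|\le\frac12N^{-a-1}$ and
$$u^+=(1-\theta)u+\theta v^+,\qquad\omega\in\nabla\Omega(u^+)+M_1(v^+)+\frac{1-\theta}{\theta N}(v^+-v).\tag{12}$$

Let $\Omega_0(u)=\Omega(u)-\Omega(\hat h)-\langle\nabla\Omega(\hat h),u-\hat h\rangle$ and $\Phi=\Omega_0(u)+|v-\hat h|^2/(2N)$. Initially $\Phi=V(h_0,\hat h)\lesssim1$. Convexity of $\Omega_0$ and strong monotonicity of $M_1$ give
$$\begin{aligned}\Omega_0(u^+)-(1-\theta)\Omega_0(u)&\le\theta\langle\nabla\Omega_0(u^+),v^+-\hat h\rangle\\&\le\theta\langle\omega,v^+-\hat h\rangle-\frac\theta N|v^+-\hat h|^2-\frac{1-\theta}N\langle v^+-v,v^+-\hat h\rangle .\end{aligned}$$
Use $\langle\omega,k\rangle\le N|\omega|^2/2+|k|^2/(2N)$, and expand the last inner product into squares. We obtain
$$\Phi^+\le(1-\theta)\Phi-\frac{|v^+-v|^2}{4N}+\frac{\theta N}2|\omega|^2.\tag{13}$$
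Hence $|v-\hat h|\le N^{-a}$ after $T=O(N^{1/3}\log N)$ outer steps, and over these steps
$$\sum|v^+-v|^2\lesssim N.\tag{14}$$
All iterates lie in a ball of radius $O(\sqrt N)$ about the origin.

It remains to carry out (12). In the variable $u^+$ it reads $\omega\in(\nabla\Omega+M')(u^+)$, where $M'$ is maximal monotone and strongly monotone with modulus at least $1/N$. Let $u^*$ be the solution for $\omega=0$. It lies in the same ball, because (13) applies to it. Any acceptable $u^+$ satisfies $|u^+-u^*|\le N|\omega|\le1$. So the known point $\bar u=(1-\theta)u+\theta v$ satisfies
$$|\bar u-u^*|\le\theta|v^+-v|+1 .$$

By (9), some $\mu=N^{O(1)}$ bounds $\|\nabla^2\Omega\|$ on the ball. Define $u_0$ by
$$0\in\nabla\Omega(\bar u)+\mu(u_0-\bar u)+M'(u_0).$$
The map $\mathrm{Id}-\nabla\Omega/\mu$ is nonexpansive on the ball, and so is the resolvent of $M'/\mu$. Thus $|u_0-u^*|\le|\bar u-u^*|$. The vector $\omega_0=\nabla\Omega(u_0)-\nabla\Omega(\bar u)-\mu(u_0-\bar u)$ belongs to $(\nabla\Omega+M')(u_0)$ and has norm at most $N^{O(1)}$.

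Lemma 4.2 with $\ell=O(\log N)$ now completes the outer step in $O(\theta^2|v^+-v|^2+\log^2N)$ steps. Each of them, written in the variable $v^+$, is a quadratic step. By (14) the total is $O(\theta^2N+T\log^2N)=O(N^{1/3}\log^3N)$. ∎

### 4.3. General coupling

The remaining operator $R$ need not be a gradient. Lemma 2.2 lets us handle it with a *bounded* number of mirror descent steps [23].

**Lemma 4.4.** *With $O(N^{1/3}\log^3N)$ quadratic steps and evaluations, one finds $\bar h$ with $D(\bar h)\lesssim1$ and $\delta(z+\bar h)\le\frac12$.*

*Proof.* Apply (3) and (4) to the convex polynomial $D$ at the points $0$ and $h+g$. Averaging over $g$ and using (8), we get
$$V(h+k,h)\lesssim1+D(h)+D(k),\qquad D(k)\lesssim1+D(h)+V(h+k,h).\tag{15}$$
Applied to $\Psi$, (2) and (4) give $V(h+sk,h)\lesssim s^dV(h+k,h)$ for $s\ge1$, and $V(h,k)\lesssim V(k,h)$.

By (15), $V(h^*,0)\le c_1$ for some $c_1=c_1(d)\ge1$. Call $h$ *admissible* if $V(h^*,h)\le2c_1+1$. For such $h$ we have $V(h,h^*)\lesssim1$, so $D(h)\lesssim1$ by (15). Then (3) gives, for all $k$ and $s\ge1$,
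$$s\,|\langle R(h)-R(h^*),k\rangle|\lesssim1+D(sk)\lesssim1+s^dV(h+k,h).$$
Choose $s$ large and then $\eta\in(0,1]$ small, both depending only on $d$. We obtain, for admissible $h$ and all $k$,
$$\eta\,|\langle R(h)-R(h^*),k\rangle|\le\eta/8+V(h+k,h).\tag{16}$$

Given an admissible $h$, let $\hat h$ solve
$$0\in\nabla\Psi(\hat h)-\nabla\Psi(h)+\eta R(h)+\eta M(\hat h).$$
Since $M$ is monotone and $-R(h^*)\in M(h^*)$,
$$\begin{aligned}V(h^*,\hat h)-V(h^*,h)+V(\hat h,h)&=\langle\nabla\Psi(\hat h)-\nabla\Psi(h),\hat h-h^*\rangle\\&\le-\eta\langle R(h)-R(h^*),\hat h-h^*\rangle .\end{aligned}$$
As $W$ is skew-symmetric, (1) gives $\langle R(h)-R(h^*),h-h^*\rangle\ge\delta(z+h)$. Together with (16) for $k=\hat h-h$, this yields
$$V(h^*,\hat h)\le V(h^*,h)-\eta\,\delta(z+h)+\eta/8 .$$

It follows as above that $D(\hat h)\lesssim1$. So $V(h,\hat h)\lesssim1$ by (15), and $|h|^2+|\hat h|^2\lesssim N$ by (8). Lemma 4.3 therefore applies with starting point $h$. By (9), $V(h^*,\cdot)$ is $N^{O(1)}$-Lipschitz on the unit ball about $\hat h$. For $a$ large enough, the computed approximation $h^+$ satisfies
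$$V(h^*,h^+)\le V(h^*,h)-\eta\,\delta(z+h)+\eta/4.\tag{17}$$

Start from $h^{(0)}=0$ and make $T=\lceil4c_1/\eta\rceil=O(1)$ such steps. By induction $V(h^*,h^{(t)})\le c_1+\eta t/4$, so every iterate is admissible. Summing (17) gives
$$\frac1T\sum_{t<T}\delta(z+h^{(t)})\le\frac14+\frac{c_1}{\eta T}\le\frac12 .$$
Since $\delta$ and $D$ are convex, the mean $\bar h$ of $h^{(0)},\dots,h^{(T-1)}$ has the required properties. ∎

**Lemma 4.5.** *One quadratic step and $O(1)$ evaluations produce data for Lemma 3.1 with $\sigma\le N^{O(1)}$.*

*Proof.* Solve $0\in h+M(h)$. Monotonicity gives $|h-h^*|\le|h^*|+|R(h^*)|$, so $|h|\le N^{O(1)}$. We use Lemma 3.1 at $z+h$, with $\zeta=-h-F(z)-Wh$ and $Z=z+h+g$. Then
$$\mathbb EF(Z)+\zeta=\mathbb ER(h+g)-h,\qquad\mathbb E\langle F(Z),g\rangle=\mathbb E\langle R(h+g),g\rangle .$$
By (9), these quantities and $\mathbb E[S(Z)g]$ have size at most $N^{O(1)}$. So it suffices to prove that $\bar S\succeq N^{-O(1)}\mathrm{Id}$.

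Let $k$ be a unit vector in one block, and put $\psi(s)=\mathbb ED_Z(sk)$. Then $\psi''(s)=\mathbb E\,k^TS(Z+sk)k$. Lemma 2.1(b), applied along $k$, gives $\psi(1)\lesssim\psi''(0)=k^T\bar Sk$. For $s\ge1$, it follows from (8), (4) and Lemma 2.1(a) that
$$s^2/N\lesssim1+D(sk)\lesssim1+\mathbb ED(h+g)+\psi(s)\lesssim N^{O(1)}+s^d\,k^T\bar Sk .$$
Taking $s$ to be a sufficiently large fixed power of $N$ gives $k^T\bar Sk\ge N^{-O(1)}$. Since $\bar S$ is block diagonal, the proof is complete. ∎

*Proof of Theorem 4.1.* By Lemma 2.3, $\delta(z_0)\le\Delta$. By (2) and the assumed inclusions,
$$D_{z_0}(h)\lesssim\Delta\max\big(|h|^2/\rho_0^2,\ |h|^d/\rho_0^d\big),\qquad|h|^2\lesssim\rho_1^2\big(1+D_{z_0}(h)/\Delta\big).$$
A large constant multiple of $N\rho_0^{-2}\mathrm{Id}$ is therefore an $O(N\rho_1^2/\rho_0^2)$-scaling. Lemma 4.1 turns it into a $c_0N$-scaling with $O(1+\log(\rho_1/\rho_0))$ evaluations.

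Put $\Delta_j=2^{-j}\Delta$. Suppose that $\delta(z_j)\le\Delta_j$ and that $A$ is a $c_0N$-scaling for $(z_j,\Delta_j)$. Lemma 4.4 gives $z_{j+1}$ with $\delta(z_{j+1})\le\Delta_{j+1}$ and $D_{z_j}(z_{j+1}-z_j)\lesssim\Delta_j$. By (3) and (4), the functions $\Delta_j+D_{z_j}$ and $\Delta_j+D_{z_{j+1}}$ agree up to constant factors. So a constant multiple of $A$ is an $O(N)$-scaling for $(z_{j+1},\Delta_{j+1})$. Lemma 4.1 restores a $c_0N$-scaling with $O(1)$ evaluations.

After $j=O(\log(N/\varepsilon))$ stages, Lemma 4.5 gives $\sigma\le N^{O(1)}\Delta_j\le\varepsilon\Delta$ in the original units. Lemma 3.1 completes the proof. ∎

## 5. OPTIMALITY OF THE EXPONENT

An evaluation consists of at most $(N+1)^2$ linear functionals of $\varphi$. We prove the lower bound for a stronger operation. In a *round*, an algorithm receives the values of any $(N+1)^2$ linear functionals of $\varphi$ that it chooses. All other computation is free, including quadratic steps.

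**Theorem 5.1.** (Lower Bound) *Let $d\ge4$ be even and $m=0$. Let $\chi_1$ be zero or the indicator function of $\mathbb R^N_+$. There is $c=c(d)>0$ with the following property for all large $N$. For every randomized algorithm using at most $cN^{1/3-1/d}$ rounds, there is a polynomial of degree $d$ that satisfies the hypotheses of Theorem 4.1 with $z_0=e$, $\Delta=1$, $\rho_0=1/N$ and $\rho_1=1$, and on which the algorithm finds a point of gap at most $\frac14$ with probability less than $\frac12$.*

We use a chain of powers of the kind found in [3]. Exact derivatives of a polynomial chain would reveal all its links at once. We therefore hide the links under a random form, as in the spiked tensor model [22], while keeping the sum convex.

*Proof.* Translate $z_0$ to the origin. The feasible set then contains the unit ball. Let $T$ be an even integer with $T\sim c'N^{1/3-1/d}$, where $c'>0$ is small. We show that $T/2-1$ rounds do not suffice.

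*The instance.* Let $a_1,\dots,a_T$ be independent centered Gaussian vectors with covariance $\mathrm{Id}/N$, and let $a_{T+1}=0$. Let $\mathcal P$ be the space of forms of degree $d$, and let $w$ be the random form $(a_1^Tx)^d$. The $d$-th powers of linear forms span $\mathcal P$. So $\mathcal P$ has an inner product for which
$$\mathbb E\langle w,q\rangle^2=\|q\|^2\qquad(q\in\mathcal P).\tag{18}$$
Let $\Gamma$ be $\tau$ times an independent standard Gaussian element of $\mathcal P$, where $\tau=c''N^{(d-1)/2}$. Put $b=20T^{3/2}$ and $\psi(t)=(t^d-dt)/(d-1)$, so that $\min\psi=\psi(1)=-1$. Define
$$\varphi(x)=|x|^2+|x|^d+\Gamma(x)+\frac1T\sum_{i=1}^T\psi\big(b(a_i-a_{i+1})^Tx\big).$$

*The hypotheses hold with probability $1-o(1)$.* Let $\tilde\Gamma$ be the symmetric $d$-linear form of $\Gamma$. For unit vectors $u_j$, (18) shows that $\tilde\Gamma(u_1,\dots,u_d)$ is centered normal with variance
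$$\tau^2\,\mathbb E\prod_j(a_1^Tu_j)^2\lesssim\tau^2N^{-d}.$$
The unit sphere has a $1/(2d)$-net with at most $(5d)^N$ points. The norm of $\tilde\Gamma$ is at most twice its largest absolute value on $d$-tuples from this net. By a union bound, this norm is at most $1/d$ with probability $1-o(1)$, provided $c''$ is small. In that case $|x|^d+\Gamma(x)$ is convex, because $\nabla^2|x|^d\succeq d|x|^{d-2}\mathrm{Id}$, and it lies between $0$ and $2|x|^d$.

The Gram matrix of $a_1,\dots,a_T$ has expected squared Frobenius distance $(T^2+T)/N=o(1)$ from the identity. So its eigenvalues lie in $[\frac14,4]$ with probability $1-o(1)$.

Call the instance *good* if both events occur. A good instance satisfies (H1) and (H2), and $\varphi(x)\ge|x|^2-1$. Since $\varphi(0)=0$, we have $\operatorname{gap}(0)\le1$. Moreover $D_0(h)\ge|h|^2$, and $D_0(h)\le1$ for $|h|\le1/N$, because $b/N\to0$.

*What a successful output must satisfy.* For a good instance, the equations $a_i^Tx=(T+1-i)/b$ have a solution with $|x|\le2T^{3/2}/b=0.1$. Hence the optimal value is less than $-0.9$. A point $x$ of gap at most $\frac14$ thus has $\varphi(x)\le-0.65$ and $|x|\le1$. Use $\psi\ge-1$ on the first half of the chain and $\psi(t)\ge-dt/(d-1)$ on the second half. This gives
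$$\varphi(x)\ge-\tfrac12-27\sqrt T\,|a_{T/2+1}^Tx| .$$
So a successful output satisfies
$$|x|\le1\quad\text{and}\quad|a_{T/2+1}^Tx|\ge\frac1{180\sqrt T}.\tag{19}$$

*The information gained.* The linear part of $\varphi$ telescopes and depends only on $a_1$, which we disclose to the algorithm. The unknown part is $\Gamma+\sum_is_i\in\mathcal P$, where
$$s_i(x)=\frac{b^d}{T(d-1)}\big((a_i-a_{i+1})^Tx\big)^d .$$
After orthogonalization, round $t$ returns the projection $\Pi_t(\Gamma+\sum_is_i)$ onto a subspace of dimension at most $(N+1)^2$. This subspace is determined by the past and is orthogonal to the earlier ones. Given all the $a_i$, the algorithm's random seed and the earlier answers, the answer is Gaussian with mean $\Pi_t\sum_is_i$ and covariance $\tau^2\Pi_t$.

Consider a reference experiment in which round $t$ instead returns
$$\Pi_t\Big(\Gamma+\sum_{i\le t}s_i+\sum_{i>t}\mathbb Es_i\Big).$$
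Here $\Pi_t$ depends only on $a_1,\dots,a_t$, on $\Gamma$ and on the seed. It is therefore independent of $(s_i)_{i>t}$. Likewise, the output after $T/2-1$ rounds is independent of $a_{T/2+1}$. By Chebyshev's inequality, (19) has probability $O(T/N)$ in the reference experiment.

The forms $s_i$ and $s_j$ are independent when $|i-j|\ge2$. Each is distributed as $w$ times a scalar of size $O(T^{3d/2-1})$. By (18), in the reference experiment,
$$\mathbb E\Big\|\Pi_t\sum_{i>t}(s_i-\mathbb Es_i)\Big\|^2\le3\sum_{i>t}\mathbb E\|\Pi_ts_i\|^2\lesssim T^{3d-1}N^2 .$$
Compare the joint laws of the $a_i$, the seed and the answers in the two experiments. By the chain rule, the relative entropy of the reference law with respect to the true law is
$$\frac1{2\tau^2}\sum_t\mathbb E\Big\|\Pi_t\sum_{i>t}(s_i-\mathbb Es_i)\Big\|^2\lesssim T^{3d}N^{3-d}.$$
For small $c'$ this is at most $0.02$. By Pinsker's inequality, (19) has true probability at most $0.1+o(1)$.

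The success probability conditional on a good instance is therefore less than $\frac12$ for large $N$. The same then holds for at least one fixed good instance. ∎

## 6. SPECIAL CASES

### 6.1. Mond-Weir and Wolfe Type Symmetric Duality

The choice $I=I'=\emptyset$ gives a Mond-Weir type pair, and $J=J'=\emptyset$ gives a Wolfe type pair. The solutions built in Lemma 3.1 do not depend on the partitions, so one run of the algorithm serves all of them. By Theorem 3.1, the lower bound also applies to every partition, already with one objective and $B_1=\{0\}$.

### 6.2. Convex Polynomial Programming

For $m=0$, Theorem 4.1 minimizes a convex polynomial satisfying (H2) over any closed convex set. Each quadratic step is then a projection onto that set in an ellipsoidal norm.

If $\chi=0$, each quadratic step is a linear system. For a kernel with $\mathsf m$ monomials satisfying (H1) and (H2), the whole algorithm then uses
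$$O\Big((\mathsf m+N^3)\big(N^{1/3}\log^3N\,\log(N/\varepsilon)+\log(\rho_1/\rho_0)\big)\Big)$$
real arithmetic operations and square roots.

### 6.3. Remarks and Example

(1) Set $\Sigma=0$, replace $\kappa$ by $1$, and take all $w_i$ equal and all $w_i'$ equal. Then (P) and (D) become the programs (GMP) and (GMD) of [17], with $\lambda$ fixed and the constraints $x\ge0$, $v\ge0$ added.

(2) Strong duality in [17] assumes that a partial derivative of the Hessian is definite. No condition on third derivatives is assumed here. Instead, (10) shows that after scaling and smoothing, every partial derivative of $\nabla^2\Omega$ lies between $-\nu\nabla^2\Omega$ and $\nu\nabla^2\Omega$.

(3) Theorem 4.1 counts exact quadratic steps and uses Gaussian averages. We do not claim a bit complexity bound, or the same bound when only derivatives at single points are available. For an individual even degree $d\ge4$, our results place the optimal exponent for evaluations in $[\frac13-\frac1d,\frac13]$ without determining it. The exponent of [16] for $\ell_d$ regression lies in this interval.

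**Example 1.** Some damping is necessary. Let $n=m=l=1$, $f(x,y)=x^4-y^2$ and $B_1=C_1=\{0\}$, so that (H1) and (H2) hold. Take $\Sigma=0$ and replace $\kappa$ by $1$. The origin is feasible for (P) with $K=0$. The point $u=1$, $v=0$, $r=-\frac13$ is feasible for (D) with $G=\frac13$. So the undamped pair violates weak duality for this kernel, while Theorems 3.1, 3.2 and 4.1 apply to the damped pair.

## REFERENCES

1. D. Adil, R. Kyng, R. Peng and S. Sachdeva, Iterative refinement for $\ell_p$-norm regression, *Proc. SODA*, 2019.
2. A. A. Ahmadi, A. Chaudhry and J. Zhang, Higher-order Newton methods with polynomial work per iteration, *Adv. Math.*, **452** (2024), 109808.
3. Y. Arjevani, O. Shamir and R. Shiff, Oracle complexity of second-order methods for smooth convex optimization, *Math. Program.*, **178** (2019), 327-360.
4. F. Bach, Self-concordant analysis for logistic regression, *Electron. J. Stat.*, **4** (2010), 384-414.
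5. H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*, North-Holland, 1973.
6. S. Bubeck, M. B. Cohen, Y. T. Lee and Y. Li, An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time, *Proc. STOC*, 2018.
7. S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li and A. Sidford, Complexity of highly parallel non-smooth convex optimization, *Proc. NeurIPS*, 2019.
8. Y. Carmon, A. Jambulapati, Q. Jiang, Y. Jin, Y. T. Lee, A. Sidford and K. Tian, Acceleration with a ball optimization oracle, *Proc. NeurIPS*, 2020.
9. Y. Chen, G. Lan and Y. Ouyang, Accelerated schemes for a class of variational inequalities, *Math. Program.*, **165** (2017), 113-149.
10. G. B. Dantzig, E. Eisenberg and R. W. Cottle, Symmetric dual nonlinear programs, *Pacific J. Math.*, **15** (1965), 809-812.
11. N. Doikov, Minimizing quasi-self-concordant functions by gradient regularization of Newton method, arXiv:2308.14742.
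12. N. Doikov and Yu. Nesterov, Contracting proximal methods for smooth convex optimization, *SIAM J. Optim.*, **30** (2020), 3146-3169.
13. W. S. Dorn, A symmetric dual theorem for quadratic programs, *J. Oper. Res. Soc. Japan*, **2** (1960), 93-97.
14. A. M. Geoffrion, Proper efficiency and the theory of vector maximization, *J. Math. Anal. Appl.*, **22** (1968), 618-630.
15. K. Huang, J. Zhang and S. Zhang, Cubic regularized Newton method for saddle point models: a global and local convergence analysis, arXiv:2008.09919.
16. A. Jambulapati, Y. P. Liu and A. Sidford, Improved iteration complexities for overconstrained $p$-norm regression, *Proc. STOC*, 2022.
17. D. S. Kim, H. J. Lee and Y. J. Lee, Generalized second order symmetric duality in nondifferentiable multiobjective programming, *Taiwanese J. Math.*, **11** (2007), 745-764.
18. D. Kovalev and A. Gasnikov, The first optimal acceleration of high-order methods in smooth convex optimization, *Proc. NeurIPS*, 2022.
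19. O. L. Mangasarian, Second- and higher-order duality in nonlinear programming, *J. Math. Anal. Appl.*, **51** (1975), 607-620.
20. B. Mond, Second order duality for nonlinear programs, *Opsearch*, **11** (1974), 90-99.
21. B. Mond and M. Schechter, Nondifferentiable symmetric duality, *Bull. Austral. Math. Soc.*, **53** (1996), 177-188.
22. A. Montanari and E. Richard, A statistical model for tensor PCA, *Proc. NIPS*, 2014.
23. A. S. Nemirovsky and D. B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.
24. M. Opper and C. Archambeau, The variational Gaussian approximation revisited, *Neural Comput.*, **21** (2009), 786-792.
25. L. Slot, D. Steurer and M. Wiedmer, Hesse's redemption: efficient convex polynomial programming, arXiv:2511.03440.
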